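# SELF-CONCORDANCE OF SPECTRAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric function $f$ of $n$ variables induces a spectral function $(f\circ\lambda)$ of $n\times n$ symmetric matrices. We ask whether bounds on the derivatives of $f$, measured in the local norm of its own Hessian, pass to $(f\circ\lambda)$ with constants independent of $n$. We prove that (a) if $f$ is self-concordant, then so is $12(f\circ\lambda)$, and a barrier with parameter $\vartheta$ gives a barrier with parameter $12\vartheta$; (b) for $n\ge3$ the factor 12 cannot be replaced by any number below 2, even for logarithmically homogeneous barriers of the orthant; and (c) if $f$ is self-concordant, nondegenerate, and $C^k$, and its derivatives of orders $3,\dots,k$ are bounded in the local norm, then so are those of $(f\circ\lambda)$, uniformly in $n$. Result (a) extends to roots of hyperbolic polynomials and, with the factor 20, to absolutely symmetric functions of singular values. It follows that every open convex spectral set containing no line has a barrier with parameter $12n$, although its dimension is $n(n+1)/2$.

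**Key words.** symmetric function, spectral function, self-concordant barrier, Newton's method, hyperbolic polynomial

**AMS subject classifications.** 15A18, 90C25, 90C51

## 1. Introduction

Many properties of a symmetric function $f$ are shared by the spectral function $(f\circ\lambda)$. Examples are convexity [5], differentiability [11], twice differentiability [13], and membership in $C^k$ [1, 19]. Qi and Yang [17] added semismoothness and the $LC^1$ and $SC^1$ properties to this list. Their aim was to make fast Newton methods available for eigenvalue optimization.

The conclusions of [17] are local. The neighborhoods in their proofs depend on the gaps between eigenvalues, so they do not bound the number of Newton steps. The standard hypothesis that does give such a bound is the self-concordance inequality of Nesterov and Nemirovskii [14],

$$|D^3f(x)[h,h,h]|\le 2\,\big(D^2f(x)[h,h]\big)^{3/2}. \tag{1}$$

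It yields global complexity estimates with absolute constants for the damped Newton method, and it is the basis of polynomial-time interior-point methods. Since the norm in (1) varies with $x$ and is not permutation invariant, transfer theorems for a fixed matrix norm do not apply.

Whether a symmetric self-concordant barrier induces a self-concordant spectral barrier is a question usually attributed to Tunçel. The model case is $-\sum\log x_i$, which induces $-\log\det X$. The closest general result known to us is that of Peña and Sendov [16], who treated $n=2$ with a larger constant in (1). For arbitrary $n$, barriers have been built from hyperbolic polynomials [8] and from operator monotone or operator concave functions [4, 6, 7]. These constructions depend on special properties of the function.

We show that no such properties are needed. For every symmetric self-concordant $f$ and every $n$, the function $12(f\circ\lambda)$ is self-concordant (Proposition 4.1). There are corresponding results for singular values and hyperbolic polynomials (Propositions 4.2 and 4.3). Some factor is unavoidable, since the statement fails for every factor below 2 (Proposition 4.5). Thus the question has a negative answer as it stands and a positive answer up to an absolute constant. We do not determine the best constant, which lies in $[2,12]$. Derivatives of higher order also obey a dimension-free transfer principle (Proposition 5.1).

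One consequence is that every open convex spectral set without lines has a barrier with parameter $O(n)$, as does the unit ball of every unitarily invariant norm on $m\times n$ matrices (Corollary 4.4). The general theory [10, 14] gives only the dimensions $n(n+1)/2$ and $mn$. The order $n$ is best possible.

The main new tool is Lemma 3.1. It concerns the quotients $(\partial_if-\partial_jf)/(x_i-x_j)$ in the Hessian formula of Lewis and Sendov, on which the second-order analysis in [17] also rests. We show that their logarithms are 2-Lipschitz in the Riemannian metric defined by $\nabla^2f$; see [15] for this metric.

We use the following notation. $\mathcal S$ is the space of real symmetric $n\times n$ matrices, and $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order. Without a subscript, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean or Frobenius inner product and norm. The coordinate vectors are $e_1,\dots,e_n$, and $E_{ij}:=e_ie_j^T+e_je_i^T$. A set or function on $\mathbb R^n$ is *symmetric* if it is invariant under permutations of coordinates, and *absolutely symmetric* if it is also invariant under changes of sign. We write $f_i$ for $\partial f/\partial x_i$ and $D^kf(x)[h]$ for $D^kf(x)[h,\dots,h]$. Throughout, $Q$ is a nonempty open convex set.

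## 2. Miscellaneous

This section collects the facts we need about self-concordance and about derivatives of spectral functions.

### 2.1. Basic concepts

**Definition 2.1.** A convex $C^3$ function $f:Q\to\mathbb R$ is *self-concordant* if it satisfies (1) and tends to $+\infty$ at every boundary point of $Q$. It is a *$\vartheta$-barrier* if, in addition, $(Df(x)[h])^2\le\vartheta D^2f(x)[h]$ for all $x$ and $h$. It is *nondegenerate* if $\nabla^2f$ is positive definite on $Q$.

The local inner product is $\langle h,h'\rangle_x:=D^2f(x)[h,h']$, and $\|h\|_x$ is the corresponding norm.

**Lemma 2.2.** *Let $f$ be nondegenerate and self-concordant, and let $x\in Q$.*

(a) *$|D^3f(x)[h,h',h'']|\le2\|h\|_x\|h'\|_x\|h''\|_x$.*

(b) *If $r:=\|y-x\|_x<1$, then $y\in Q$ and $(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$.*

(c) *A $C^1$ curve $x:[0,T)\to Q$, $T\le\infty$, of finite length $\int\|\dot x\|_{x(t)}\,dt$ converges to a point of $Q$.*

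*Proof.* For (a) and (b), see [14, Appendix 1 and Thm. 2.1.1]. For (c), take a tail of the curve of length less than $1/4$, starting at $y$. By (b), it cannot leave the compact subset $\{z:\|z-y\|_y\le1/2\}$ of $Q$, and it has finite length in the fixed norm $\|\cdot\|_y$. ∎

### 2.2. Derivatives of spectral functions

Let $Q\subseteq\mathbb R^n$ be symmetric and put $\Omega:=\{X\in\mathcal S:\lambda(X)\in Q\}$. This open set is convex, because $\lambda(X+Y)$ is a convex combination of permutations of $\lambda(X)+\lambda(Y)$ [3, Chaps. II and III].

**Lemma 2.3.** *If $f\in C^k(Q)$ is symmetric, then $(f\circ\lambda)\in C^k(\Omega)$. The linear map $f\mapsto(f\circ\lambda)$ is continuous for locally uniform convergence of the derivatives of order at most $k$.*

The first assertion is Sylvester's theorem [19]. The second follows from the closed graph theorem for Fréchet spaces, since the map preserves pointwise convergence.

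For $d\ne0$, let $R_d$ be the orthogonal reflection in the hyperplane $d^\perp$, which we call its *mirror*. Suppose that $Q$ and $f\in C^3(Q)$ are invariant under $R_d$, and let $\bar x$ be the projection of $x$ onto the mirror. Then $\langle d,\nabla f(\bar x)\rangle=0$, so

$$A_d(x):=\frac{\langle d,\nabla f(x)\rangle}{\langle d,x\rangle}=\frac1{\|d\|^2}\int_0^1D^2f\big(\bar x+\tau(x-\bar x)\big)[d]\,d\tau. \tag{2}$$

The integral defines $A_d$ as a $C^1$ function on all of $Q$. It is nonnegative if $f$ is convex and positive if $\nabla^2f$ is positive definite. For symmetric $f$ and distinct $x_i,x_j,x_l$, put

$$A_{ij}:=A_{e_i-e_j}=\frac{f_i-f_j}{x_i-x_j},\qquad B_{ijl}:=\frac{A_{ij}-A_{jl}}{x_i-x_l}.$$

These are the divided differences of the points $(x_i,f_i(x))$, so they are symmetric in their indices.

The following formulas are cases of those in [11, 13, 18]. We include a proof because we shall reuse it for singular values.

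**Lemma 2.4.** *Let $f\in C^3(Q)$ be symmetric and $F=(f\circ\lambda)$. Let $X=\mathrm{Diag}[x]$, where $x\in Q$ has distinct entries, and let $H=\mathrm{Diag}[h]+K$, where $K\in\mathcal S$ has zero diagonal. Then $DF(X)[H]=Df(x)[h]$ and*

$$D^2F(X)[H]=D^2f(x)[h]+\sum_{i\ne j}A_{ij}K_{ij}^2, \tag{3}$$

$$D^3F(X)[H]=D^3f(x)[h]+3\sum_{i\ne j}DA_{ij}(x)[h]\,K_{ij}^2+2\sum_{i,j,l\ \mathrm{distinct}}B_{ijl}K_{ij}K_{jl}K_{li}. \tag{4}$$

*Proof.* For small $\tau$, the eigenvalues of $X+\tau K$ form an analytic curve $\mu(\tau)=x+O(\tau^2)$. Hence

$$F(X+\tau K)=f(x)+\langle\nabla f(x),\mu(\tau)-x\rangle+O(\tau^4).$$

The first three derivatives of $F$ along $K$ therefore depend on $f$ only through $\nabla f(x)$. To compute them, we may replace $F$ by $\operatorname{tr}g(\cdot)$, where $g$ is a polynomial with $g'(x_i)=f_i(x)$. Expansion of monomials gives the classical identity

$$\frac{d^k}{d\tau^k}\Big|_{\tau=0}\operatorname{tr}g(X+\tau K)=(k-1)!\sum_{i_1,\dots,i_k}g'[x_{i_1},\dots,x_{i_k}]\,K_{i_1i_2}\cdots K_{i_ki_1}, \tag{5}$$

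where the brackets denote divided differences. This proves the lemma for $h=0$.

The resulting formulas for $DF[K]=0$ and $D^2F[K]$ hold at all nearby diagonal matrices. Differentiating them along $\mathrm{Diag}[h]$ gives the mixed terms. The remaining terms come from $F(\mathrm{Diag}[x])=f(x)$. ∎

## 3. Self-concordant functions invariant under reflections

The two lemmas of this section control the two sums in (4). In both, $f$ is nondegenerate and self-concordant on $Q$.

Suppose that $Q$ and $f$ are invariant under $R_d$. At a point $x$ off the mirror, let $G:=\nabla^2f(x)$ and

$$a:=\langle d,x\rangle,\qquad \alpha:=\langle d,\nabla f(x)\rangle=aA_d,\qquad \rho:=\sqrt{a\alpha}=|a|\sqrt{A_d},$$

$$u:=d/\alpha,\qquad v:=G^{-1}d/a,\qquad b:=u-v,\qquad p:=u+v.$$

With respect to $\langle\cdot,\cdot\rangle_x$, the vectors $u,v,b,p$ are the gradients of $\log|\alpha|$, $\log|a|$, $\log A_d$, and $\log\rho^2$. In particular, $b$ extends continuously to $Q$. We also have

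$$\langle u,v\rangle_x=\frac{\|d\|^2}{\rho^2},\qquad \|p\|_x^2=\|b\|_x^2+\frac{4\|d\|^2}{\rho^2}. \tag{6}$$

**Lemma 3.1.** *We have $\|b\|_x\le2$ on $Q$. Equivalently,*

$$|DA_d(x)[h]|\le2A_d(x)\|h\|_x\qquad\forall x\in Q,\ \forall h. \tag{7}$$

*Proof.* By continuity it suffices to work off the mirror. Differentiate $\|u\|_x^2=d^TGd/\alpha^2$, $\|v\|_x^2=d^TG^{-1}d/a^2$, and the first identity in (6) along a vector $w$. This gives

$$\begin{aligned}
D(\|u\|_x^2)[w]&=D^3f(x)[w,u,u]-2\|u\|_x^2\langle u,w\rangle_x,\\
D(\|v\|_x^2)[w]&=-D^3f(x)[w,v,v]-2\|v\|_x^2\langle v,w\rangle_x,\\
D(\langle u,v\rangle_x)[w]&=-\langle u,v\rangle_x\langle u+v,w\rangle_x.
\end{aligned}$$

Combining these and substituting $u=(p+b)/2$ and $v=(p-b)/2$, we obtain

$$\begin{aligned}
D(\|b\|_x^2)[w]&=D^3f(x)[w,p,b]-2\langle u,b\rangle_x\langle u,w\rangle_x+2\langle v,b\rangle_x\langle v,w\rangle_x\\
&=D^3f(x)[w,p,b]-\|b\|_x^2\langle p,w\rangle_x-\langle p,b\rangle_x\langle b,w\rangle_x.
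\end{aligned} \tag{8}$$

Now solve $\dot x=-p/\|p\|_x^2$ from a given point off the mirror. The vector field is $C^1$ off the mirror, since $p\ne0$ by (6). Along the solution $\frac d{dt}\log\rho^2=-1$, so (6) gives

$$\rho(t)=\rho(0)e^{-t/2},\qquad \|\dot x\|_x=\frac1{\|p\|_x}\le\frac{\rho(0)e^{-t/2}}{2\|d\|}.$$

The maximal solution thus has finite length and converges in $Q$, by Lemma 2.2(c). If its interval of existence were bounded, the limit would have $\rho>0$ and the solution could be continued. So the solution exists for all $t\ge0$. Since it converges in $Q$, the function $\beta(t):=\|b\|_{x(t)}$ is bounded.

On the other hand, (8) with $w=\dot x$ and Lemma 2.2(a) give

$$\frac d{dt}\beta^2\ge-2\beta+\beta^2+\frac{\langle p,b\rangle_x^2}{\|p\|_x^2}\ge\beta(\beta-2).$$

If $\beta(0)>2$, then $\beta(t)-2\ge(\beta(0)-2)e^{t/2}$, which is unbounded. Hence $\beta(0)\le2$. ∎

Since $\langle u,v\rangle_x>0$, Lemma 3.1 and (6) imply

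$$\max\{\|u\|_x,\|v\|_x\}\le\|p\|_x\le\frac{2\sqrt{\rho^2+\|d\|^2}}{\rho}. \tag{9}$$

The next lemma compares two reflections. Primes mark the quantities attached to the second one.

**Lemma 3.2.** *Let $Q$ and $f$ be invariant under $R_d$ and $R_{d'}$, where $\|d\|^2\le2$, $\|d'\|^2\le2$, and $\langle d,d'\rangle=-1$. At a point where $a,a'>0$, put $A:=A_d$, $A':=A_{d'}$, and $A'':=(\alpha+\alpha')/(a+a')$. Then*

$$\frac{|A-A'|}{a+a'}\le2\sqrt2\,\sqrt{AA'A''}. \tag{10}$$

*Proof.* Let $S:=|A-A'|/\sqrt{AA'}$. Since $\sqrt{S^2+4}=(A+A')/\sqrt{AA'}$, we have

$$(a+a')^2A''=(a+a')(aA+a'A')=\rho^2+\rho'^2+\rho\rho'\sqrt{S^2+4}=:\psi(S).$$

Thus (10) says that $S^2\le8\psi(S)$.

By definition, $\langle u,v'\rangle_x=-1/(aa'A)$ and $\langle v,u'\rangle_x=-1/(aa'A')$. Using Lemma 3.1, we get

$$\frac S{\rho\rho'}=\big|\langle u,v'\rangle_x-\langle v,u'\rangle_x\big|=\tfrac12\big|\langle b,p'\rangle_x-\langle p,b'\rangle_x\big|\le\|p\|_x+\|p'\|_x.$$

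Write $\rho=\sqrt2\sinh s$ and $\rho'=\sqrt2\sinh t$. Then (9) yields

$$S\le2\rho'\sqrt{\rho^2+2}+2\rho\sqrt{\rho'^2+2}=4\sinh(s+t)=:S_0.$$

Because $\sqrt{S_0^2+4}\ge2\cosh(s+t)$,

$$\psi(S_0)\ge2\big(\sinh^2s+\sinh^2t+2\sinh s\sinh t\cosh(s+t)\big)=2\sinh^2(s+t)=S_0^2/8.$$

For fixed $\rho$ and $\rho'$, the ratio $S^2/\psi(S)$ increases with $S$. Hence it is at most 8. ∎

Let $f$ be symmetric and $x_i>x_j>x_l$. Taking $d=e_i-e_j$ and $d'=e_j-e_l$ gives

$$|B_{ijl}|\le2\sqrt2\,\sqrt{A_{ij}A_{jl}A_{li}}. \tag{11}$$

Both sides are symmetric in the indices, so (11) holds whenever $x_i,x_j,x_l$ are distinct.

## 4. Self-concordant spectral functions

We first prove the main result, then extend it, and finally show that a loss in the constant is necessary.

**Proposition 4.1.** *Let $Q\subseteq\mathbb R^n$ and $f:Q\to\mathbb R$ be symmetric.*

(a) *If $f$ is self-concordant, then $12(f\circ\lambda)$ is self-concordant on $\Omega$.*

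(b) *If $f$ is a $\vartheta$-barrier, then $12(f\circ\lambda)$ is a $12\vartheta$-barrier.*

(c) *If $(f\circ\lambda)$ is self-concordant, or a $\vartheta$-barrier, then so is $f$.*

*Proof.* (a) The function $F=(f\circ\lambda)$ is $C^3$ by Lemma 2.3. It tends to $+\infty$ at the boundary of $\Omega$ because $\lambda$ is continuous. It remains to prove that $D^2F\ge0$ and

$$|D^3F(X)[H]|\le2\sqrt{12}\,\big(D^2F(X)[H]\big)^{3/2}. \tag{12}$$

We may assume that $f$ is nondegenerate: replace $f$ by $f+\epsilon\|\cdot\|^2$, which replaces $F$ by $F+\epsilon\|\cdot\|^2$, and let $\epsilon\to0$. By continuity and orthogonal invariance, we may also take $X$ and $H$ as in Lemma 2.4.

Define $T\in\mathcal S$ by $T_{ii}:=0$ and $T_{ij}:=\sqrt{A_{ij}}\,|K_{ij}|$. Put $s:=\|h\|_x$ and $t:=\|T\|$. By (3), $D^2F(X)[H]=s^2+t^2\ge0$. By (4), (1), (7), and (11),

$$|D^3F(X)[H]|\le2s^3+6st^2+4\sqrt2\operatorname{tr}(T^3)\le2\big(s^3+3st^2+2\sqrt2\,t^3\big).$$

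The Cauchy–Schwarz inequality gives

$$s^3+3st^2+2\sqrt2\,t^3\le\sqrt{1+3+8}\,\sqrt{s^6+3s^2t^4+t^6}\le\sqrt{12}\,(s^2+t^2)^{3/2},$$

which proves (12).

(b) For $X$ and $H$ as in Lemma 2.4,

$$(DF(X)[H])^2=(Df(x)[h])^2\le\vartheta D^2f(x)[h]\le\vartheta D^2F(X)[H].$$

The inequality extends to all $X\in\Omega$ by invariance and continuity.

(c) Restrict $(f\circ\lambda)$ to diagonal matrices. ∎

For a real or complex $m\times n$ matrix $Z$ with $m\ge n$, let $\sigma(Z)\in\mathbb R^n$ be its vector of singular values.

**Proposition 4.2.** *Let $Q$ and $f$ be absolutely symmetric. If $f$ is self-concordant, then $20(f\circ\sigma)$ is self-concordant on $\{Z:\sigma(Z)\in Q\}$. If $f$ is a $\vartheta$-barrier, then $20(f\circ\sigma)$ is a $20\vartheta$-barrier.*

*Proof.* Put $F=(f\circ\sigma)$. Its domain is convex, because $\sigma(Y+Z)$ is a convex combination of signed permutations of $\sigma(Y)+\sigma(Z)$ [3]. Boundary behavior follows from continuity of $\sigma$.

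Call $Z$ *regular* if its singular values are distinct and positive. Regular matrices are dense, and $\sigma$ is analytic near them. By invariance, let $Z$ be the $m\times n$ diagonal matrix with entries $x_1>\dots>x_n>0$. Write $H=\mathrm{Diag}[h]+K$ with $h$ real and $\operatorname{Re}K_{\mu\mu}=0$ for all $\mu$.

*Derivative formulas.* For any $Y$, let $\hat Y:=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$. The matrix $\hat Z$ has an orthonormal eigenbasis independent of $x$. Its eigenvalues are $\langle\xi_i,x\rangle$, where the *nodes* $\xi_1,\dots,\xi_{m+n}$ are $\pm e_1,\dots,\pm e_n$ together with $m-n$ copies of $0$. In this basis, $\hat K_{ij}=0$ whenever $\xi_i=\xi_j$.

For distinct nodes, let $A_{ij}=A_{\xi_i-\xi_j}$ and $B_{ijl}$ now denote the divided differences of the points $(\langle\xi_i,x\rangle,\langle\xi_i,\nabla f(x)\rangle)$. Each reflection $R_{\xi_i-\xi_j}$ is a signed permutation, so (2) applies.

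Since $\sigma(Z+\tau K)=x+O(\tau^2)$, the proof of Lemma 2.4 goes through. We replace $F(Y)$ by $\frac12\operatorname{tr}g(\hat Y)$, where $g$ is an even polynomial with $g'(x_\mu)=f_\mu(x)$. By (5), $DF(Z)[H]=Df(x)[h]$ and

$$\begin{aligned}
D^2F(Z)[H]&=D^2f(x)[h]+\tfrac12\sum A_{ij}|\hat K_{ij}|^2,\\
D^3F(Z)[H]&=D^3f(x)[h]+\tfrac32\sum DA_{ij}(x)[h]\,|\hat K_{ij}|^2+\sum B_{ijl}\hat K_{ij}\hat K_{jl}\hat K_{li},
\end{aligned} \tag{13}$$

where the sums run over indices with distinct nodes.

*Smoothness.* Formulas (13) hold for every absolutely symmetric $f\in C^3(Q)$. Their coefficients are bounded by a constant times the $C^3$ norm of $f$ on the convex hull of the signed permutations of $x$.

For $A_{ij}$ and $DA_{ij}$ this follows from (2). For $B_{ijl}$ it follows from the mean value theorem, because the $C^1$ function $A_{ij}-A_{jl}$ vanishes on the mirror of $\xi_i-\xi_l$. Indeed, the two quotients agree on that mirror wherever their denominators are nonzero. Such points are dense in the mirror unless the three nodes are collinear, and in that case $A_{ij}\equiv A_{jl}$.

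Approximate $f$ locally in $C^3$ by absolutely symmetric polynomials $q$. Each $(q\circ\sigma)$ is a polynomial in the traces of powers of $Z^*Z$. By the preceding bound and the density of regular matrices, these polynomials form a Cauchy sequence locally in $C^3$. Hence $F$ is $C^3$.

*The estimate.* As before, assume that $f$ is nondegenerate. Put $\rho_{ij}:=|\langle\xi_i-\xi_j,x\rangle|\sqrt{A_{ij}}$. Then

$$\kappa:=\frac{|B_{ijl}|}{\sqrt{A_{ij}A_{jl}A_{li}}}$$

equals twice the area of the triangle formed by the three planar points, divided by $\rho_{ij}\rho_{jl}\rho_{li}$. We claim that $\kappa\le2\sqrt2$.

Lemma 3.2 proves this when the nodes involve three different coordinates, and also for the triple $\{e_\mu,e_\nu,0\}$. For the remaining triples, put

$$\Delta:=|x_\mu f_\nu-x_\nu f_\mu|,\qquad r_\mu^2:=x_\mu f_\mu,\qquad r_\pm^2:=(x_\mu\pm x_\nu)(f_\mu\pm f_\nu).$$

Since $f_\mu,f_\nu>0$ by (2), we have $r_+\ge\max\{r_-,r_\mu,r_\nu\}$. The triples $\{\pm e_\mu,\pm e_\nu,0\}$, $\{e_\mu,-e_\mu,\pm e_\nu\}$, and $\{e_\mu,-e_\mu,0\}$ have, respectively,

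$$\kappa=\frac\Delta{r_\mu r_\nu r_\pm},\qquad\kappa=\frac\Delta{r_\mu r_+r_-},\qquad\kappa=0.$$

None of these exceeds $\Delta/(r_\mu r_\nu r_-)$, which is the value for $\{e_\mu,e_\nu,0\}$. This proves the claim.

Let $s:=\|h\|_x$ and $t^2:=\frac12\sum A_{ij}|\hat K_{ij}|^2$. Arguing from (13) as in Proposition 4.1, we find $D^2F(Z)[H]=s^2+t^2$ and

$$|D^3F(Z)[H]|\le2s^3+6st^2+2\sqrt2\,(2t^2)^{3/2}=2(s^3+3st^2+4t^3)\le2\sqrt{20}\,(s^2+t^2)^{3/2}.$$

The barrier inequality follows as in Proposition 4.1(b). ∎

A homogeneous polynomial $P$ of degree $n$ on $\mathbb R^N$ is *hyperbolic* in the direction $z_0$ if $P(z_0)\ne0$ and $r\mapsto P(rz_0-z)$ has only real roots for every $z$. Let $\lambda_P(z)$ list these roots in nonincreasing order; see [2, 8]. Examples include the eigenvalues of complex Hermitian matrices and of elements of Euclidean Jordan algebras.

**Proposition 4.3.** *Parts* (a) *and* (b) *of Proposition 4.1 hold for $(f\circ\lambda_P)$ on $\{z:\lambda_P(z)\in Q\}$.*

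*Proof.* By [9, 12], a ternary form of degree $n$ that is hyperbolic in the direction $(1,0,0)$, and equals 1 there, has the form $\det(rI-sX-tH)$ with $X,H\in\mathcal S$. Apply this to $P(rz_0-sz-tw)/P(z_0)$. For any $z$ and $w$ we obtain $X$ and $H$ with

$$\lambda_P(sz+tw)=\lambda(sX+tH)\qquad\forall s,t.$$

Convexity of the domain, and all the required inequalities along lines, now follow from Proposition 4.1. Boundary behavior follows from continuity of the roots.

It remains to check smoothness. Approximate $f$ locally in $C^3$ by symmetric polynomials $q$. Each $(q\circ\lambda_P)$ is a polynomial, and $D^j(q\circ\lambda_P)(z)[w]=D^j(q\circ\lambda)(X)[H]$. If $z$ stays in a compact subset of the domain and $\|w\|\le1$, then $X$ stays in a compact subset of $\Omega$ and $\|H\|=\|\lambda_P(w)\|$ is bounded. Lemma 2.3 and polarization show that the polynomials $(q\circ\lambda_P)$ converge locally in $C^3$. ∎

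**Corollary 4.4.** *Every nonempty open convex subset of $\mathcal S$ that is invariant under orthogonal conjugation and contains no line has a $12n$-barrier. The open unit ball of every unitarily invariant norm on $m\times n$ matrices, $m\ge n$, has a $20n$-barrier.*

*Proof.* Let $Q\subset\mathbb R^n$ be the section of the set by the real diagonal matrices. It is open and convex and contains no line. Lee and Yue [10] proved that for every such $Q$ the universal barrier

$$f(x)=\log\operatorname{vol}\{y:\langle y,z-x\rangle\le1\ \ \forall z\in Q\}$$

is an $n$-barrier. It is invariant under all orthogonal maps that preserve $Q$. Apply Proposition 4.1 or 4.2. ∎

The positive definite cone and the unit ball of the operator norm have the orthant and the cube as diagonal sections. Every barrier for them therefore has parameter at least $n$ [14, Prop. 2.3.6].

We now turn to the lower bound. Recall that $f$ is *logarithmically homogeneous* if $f(\tau x)=f(x)-\vartheta\log\tau$ for $\tau>0$. A self-concordant function with this property is a $\vartheta$-barrier [14, Sec. 2.3.3].

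**Proposition 4.5.** *For every $n\ge3$ and $0<c<2$, there is a symmetric, logarithmically homogeneous barrier $f$ on the open positive orthant such that $c(f\circ\lambda)$ is not self-concordant.*

*Proof.* The norm of a cubic form at $x$ will mean its largest absolute value on $\{h:\|h\|_x\le1\}$. Call $f$ *admissible* if it is a $C^\infty$, symmetric, nondegenerate, logarithmically homogeneous barrier on the orthant, and the supremum over $x$ of the norm of $D^3f(x)$ is less than 2.

We first show how to change the third derivative at a point $y$. Let $f$ be admissible. Let $C$ be a cubic form that is invariant under the permutations fixing $y$ and under translations along $y$. Suppose that $D^3f(y)+C$ has norm less than 2 at $y$. We claim that some admissible function has the same gradient and Hessian as $f$ at $y$, and third derivative $D^3f(y)+C$ there.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Put $\chi_\epsilon(w):=\chi(\epsilon\log\|w\|)$, with $\chi_\epsilon(0):=1$, and

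$$\pi(z):=\frac{\sum y_i}{\sum z_i}\,z-y,\qquad\varphi_\epsilon(z):=\tfrac16\,\chi_\epsilon(\pi(z))\,C(\pi(z)).$$

The function $\varphi_\epsilon$ is bounded and homogeneous of degree zero. On the slice $\sum z_i=\sum y_i$, its support shrinks to $y$ as $\epsilon\to0$.

We have $D^j\chi_\epsilon(w)=O(\epsilon\|w\|^{-j})$ for $j=1,2,3$, and $C\circ D\pi(y)=C$. Hence, uniformly on that support, the derivatives of $\varphi_\epsilon$ of order at most two tend to zero, and

$$D^3(f+\varphi_\epsilon)=(1-\chi_\epsilon)\,D^3f(y)+\chi_\epsilon\,\big(D^3f(y)+C\big)+o(1).$$

For small $\epsilon$, the Hessian stays positive definite and the norm of this form stays uniformly below 2. Homogeneity extends both facts off the slice. Add to $f$ one permuted copy of $\varphi_\epsilon$ for each point in the orbit of $y$. The supports are disjoint for small $\epsilon$, and the claim follows.

Now fix $\gamma>\delta>0$ with $\gamma+\delta<1$. The function $f^0:=-\delta^{-2}\sum\log x_i$ is admissible, and its third derivative has norm $2\delta$. Let $x^0:=(1,1,2,\dots,n-1)$.

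In the local inner product at $x^0$, let $w$ be a unit multiple of $e_1-e_2$. Let $h$ be a unit vector orthogonal to $x^0$ with $h_1=h_2$; it exists because $n\ge3$. Then $w$, $h$, and $x^0$ are mutually orthogonal. With $s:=\langle h,\cdot\rangle_{x^0}$ and $t:=\langle w,\cdot\rangle_{x^0}$, the form

$$C_1:=2\gamma(3st^2-s^3)=-2\gamma\operatorname{Re}(s+\mathrm it)^3$$

has norm $2\gamma$. Apply the claim to $f^0$ and $C_1$ at $x^0$, obtaining $f^1$. Since $h$ lies in the mirror of $e_1-e_2$, formula (2) for $f^1$ gives

$$D(\log A_{12})(x^0)[h]=D^3f^1(x^0)[h,w,w]\ge2(\gamma-\delta). \tag{14}$$

Next let $y\to x^0$ through points with distinct entries. Let $\Pi_y$ be the $\langle\cdot,\cdot\rangle_y$-orthogonal projection with kernel $\mathbb Ry$, and put $C_2:=(2\gamma s^3-C_1)\circ\Pi_y$. Then

$$D^3f^1(y)+C_2\to D^3f^0(x^0)+2\gamma s^3,$$

and the limit has norm less than 2. For $y$ near $x^0$, the claim applied to $f^1$ and $C_2$ therefore gives an admissible $f$ with $D^3f(y)[h]\ge2(\gamma-\delta)-o(1)$.

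Since $y_1\ne y_2$, both $A_{12}(y)$ and $DA_{12}(y)$ are determined by the gradient and Hessian at $y$. They are thus the same for $f$ as for $f^1$, and (14) holds at $y$ up to $o(1)$.

Take $F=(f\circ\lambda)$, $X=\mathrm{Diag}[y]$, and $H=\mathrm{Diag}[h]+E_{12}/\sqrt{2A_{12}(y)}$. Lemma 2.4 gives

$$D^2F(X)[H]=2+o(1),\qquad D^3F(X)[H]\ge8(\gamma-\delta)-o(1).$$

If $cF$ is self-concordant, then $c\ge2(\gamma-\delta)^2-o(1)$. This fails when $\gamma-\delta$ is close to 1 and $y$ is close to $x^0$. ∎

## 5. Derivatives of higher order

The estimates of section 3 also control the higher derivatives of $F=(f\circ\lambda)$. We write $\|H\|_X^2:=D^2F(X)[H]$.

**Proposition 5.1.** *Let $k\ge3$, and let $f\in C^k(Q)$ be symmetric, nondegenerate, and self-concordant. Suppose that $|D^jf(x)[h]|\le M\|h\|_x^j$ for $3\le j\le k$ and all $x$ and $h$. Then*

$$|D^kF(X)[H]|\le c\,\|H\|_X^k\qquad\forall X\in\Omega,\ \forall H\in\mathcal S,$$

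*where $c$ depends only on $k$ and $M$.*

*Proof.* We use induction on $k$, starting from (12). Below, $c$ denotes various constants depending only on $k$ and $M$. By Lemma 2.3, we may assume that $X=\mathrm{Diag}[x]$ has distinct eigenvalues.

By (3), the matrices $N_{ij}:=E_{ij}/\sqrt{2A_{ij}}$, $i<j$, are orthonormal at $X$ and orthogonal to the diagonal matrices. We shall prove that, for $\|h\|_x\le1$ and $0\le m\le k$,

$$\big|D^kF(X)[N_{i_1j_1},\dots,N_{i_mj_m},\mathrm{Diag}[h],\dots,\mathrm{Diag}[h]]\big|\le c. \tag{15}$$

To see that this suffices, write $H=\mathrm{Diag}[h]+\sum_{i<j}t_{ij}N_{ij}$ with $\|H\|_X\le1$, and expand $D^kF(X)[H]$. Regard the pairs in (15) as edges of a multigraph. Since $F$ is invariant under conjugation by diagonal sign matrices, the coefficient in (15) vanishes unless every vertex has even degree. The edges then split into closed walks of lengths $m_1,\dots,m_q\ge2$.

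Let $T$ be the symmetric matrix with zero diagonal and entries $|t_{ij}|$. The sum of the products $\prod|t_{ij}|$ over all such lists of $m$ pairs is at most

$$m!\sum_{\substack{m_1+\dots+m_q=m\\ m_r\ge2}}\ \prod_r\operatorname{tr}(T^{m_r})\le m!\,2^m\|T\|^m.$$

As $\|T\|\le\sqrt2$, the proposition follows from (15).

For $m=0$, (15) is the hypothesis. For $m\ge1$, put $\rho_{ij}:=|x_i-x_j|\sqrt{A_{ij}}$, $\ell:=(2k)!$, and $\delta:=2^{-\ell-5}$.

*Case 1: some pair in (15) has $\rho:=\rho_{ij}\ge\delta$.* Let $J:=e_ie_j^T-e_je_i^T$ and $L(Y):=JY-YJ$. Orthogonal invariance gives $DF(Y)[L(Y)]=0$ for all $Y\in\Omega$. Differentiating $k-1$ times, we get

$$D^kF(X)[L(X),H_2,\dots,H_k]=-\sum_{r=2}^kD^{k-1}F(X)[H_2,\dots,L(H_r),\dots,H_k]. \tag{16}$$

Here $L(X)=\pm\sqrt2\,\rho N_{ij}$. Let $u$ and $v$ be the vectors of section 3 for $d=e_i-e_j$. For $l\ne i,j$, direct computation gives

$$\|L(\mathrm{Diag}[h])\|_X=\sqrt2\,\rho\,|\langle v,h\rangle_x|,\qquad\|L(N_{ij})\|_X=\sqrt2\,\rho\,\|u\|_x,\qquad\|L(N_{jl})\|_X=\sqrt{A_{il}/A_{jl}}.$$

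The first two quantities are at most $c(1+\rho)$ by (9). For the third, (11) gives

$$\sqrt{A_{il}/A_{jl}}\le1+\frac{|A_{il}-A_{jl}|}{\sqrt{A_{il}A_{jl}}}\le1+2\sqrt2\,\rho.$$

The same bound holds for $L(N_{il})$, and $L$ annihilates the other off-diagonal basis matrices. By (16), the induction hypothesis, and polarization, the left side of (15) is at most $c(1+\rho)/\rho\le c(1+1/\delta)$.

*Case 2: every pair in (15) has $\rho_{ij}<\delta$.* Let $R$ be the transposition of one such pair. By (9) and Lemma 2.2(b),

$$\|Rx-x\|_x=\rho_{ij}^2\|u\|_x\le4\delta,\qquad\|Rw\|_x=\|w\|_{Rx}\le2\|w\|_x\quad\forall w.$$

These transpositions generate the group $W$ of all permutations within the connected components $I_1,\dots,I_q$ of the multigraph. It has at most $\ell$ elements, so each element is a product of at most $\ell$ generators. Each element therefore moves $x$ by at most $2^\ell\cdot4\delta=1/8$ in the norm $\|\cdot\|_x$. The average $y$ of the orbit of $x$ is fixed by $W$ and satisfies

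$$\|x-y\|_x\le1/8,\qquad\|x-y\|_y\le1/7.$$

Let $V_0$ be the fixed subspace of $W$, and let $V_r$ consist of the vectors supported on $I_r$ with coordinate sum zero. The inner product at $y$ is $W$-invariant. Hence these subspaces are orthogonal at $y$, and $\|\cdot\|_y=\omega_r\|\cdot\|$ on $V_r$ for some $\omega_r>0$. Choose $h_0\in V_0$ with $\|h_0\|_y=1$ such that the $V_0$-component of $h$ is a multiple of $h_0$.

On the open unit ball of $\mathbb R\times V_1\times\dots\times V_q$, define

$$g(\tau,z_1,\dots,z_q):=f\Big(y+\tau h_0+\sum_rz_r/\omega_r\Big)-f(y)-\tau Df(y)[h_0].$$

This function is $W$-invariant and vanishes at the origin together with its gradient. By Lemma 2.2(b) and the hypothesis, its $C^k$ norm on the ball of radius $1/2$ is at most $c$.

For traceless symmetric matrices $Z_r$ supported on $I_r\times I_r$, the function

$$\Gamma(\tau,Z_1,\dots,Z_q):=g\big(\tau,\lambda(Z_1),\dots,\lambda(Z_q)\big)$$

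differs from $F(\mathrm{Diag}[y+\tau h_0]+\sum Z_r/\omega_r)$ by an affine function. Here $\lambda(Z_r)$ lists the eigenvalues of the block. We claim that $\|D^k\Gamma\|\le c$ on the ball of radius $1/7$.

Let $n':=1+\sum|I_r|\le2k+1$. Extend $g$ to the unit ball of $\mathbb R^{n'}$ by orthogonal projection. Multiply it by a fixed radial cutoff that equals 1 on the ball of radius $1/4$ and is supported inside the ball of radius $1/2$. Translate the result by $2r$ in each coordinate of $I_r$, and add one permuted copy for each other point in the orbit of the new center.

The copies have disjoint supports, so we obtain a symmetric function $\tilde g$ on $\mathbb R^{n'}$ of $C^k$ norm at most $c$. On the ball of radius $1/4$,

$$\Gamma=(\tilde g\circ\lambda)\big(\tau\oplus(Z_1+2I)\oplus\dots\oplus(Z_q+2qI)\big).$$

The claim follows from Lemma 2.3, applied in dimension $n'\le2k+1$.

In these coordinates, $X$ is a point of norm at most $1/7$, and $\mathrm{Diag}[h]$ has norm $\|h\|_y\le8/7$. For a pair $i,j\in I_r$, the matrix $N_{ij}$ has norm $\omega_r/\sqrt{A_{ij}(x)}$. The segment in (2) lies within distance $1/7$ of $y$ in $\|\cdot\|_y$, so this norm is at most $7/6$ by Lemma 2.2(b). This proves (15). ∎

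## 6. An example

Propositions 4.1 and 4.2 remain valid when $f$ depends on further variables on which the permutations and sign changes do not act. Indeed, section 3 concerns arbitrary reflections, and in (3), (4), and (13) the additional components are simply included in $x$ and $h$. In both settings, $C^3$ smoothness follows by the polynomial approximation used in Proposition 4.2. This allows us to treat epigraphs.

Let $g:\mathbb R\to\mathbb R$ be any convex function that is not affine. Let $\beta$ be a smooth nondegenerate 2-barrier for the planar set $\{(x,y):y>g(x)\}$, for instance its universal barrier. For $t>\sum g(x_i)$, define

$$f(t,x):=\min_y\Phi(t,x,y),\qquad\Phi(t,x,y):=-\log\Big(t-\sum_iy_i\Big)+\sum_i\beta(x_i,y_i).$$

The function $\Phi$ is a $(2n+1)$-barrier. For fixed $(t,x)$ the feasible $y$ form a bounded set, so the minimizer exists and depends smoothly on $(t,x)$. By the optimality condition, the first three derivatives of $f$ along $h$ equal those of $\Phi$ along $(h,Dy[h])$. Also $f\to+\infty$ at the boundary, where the first term of $\Phi$ blows up. Thus $f$ is a $(2n+1)$-barrier that is symmetric in $x$.

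It follows that $12f(t,\lambda(X))$ is a $12(2n+1)$-barrier for

$$\{(t,X):\operatorname{tr}g(X)<t\}.$$

Given $\beta$, it is evaluated by one eigenvalue decomposition and a convex minimization in $n$ scalar variables. No smoothness, operator convexity, or operator monotonicity is required of $g$.
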